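# Stochastic Feedback Alignment Diverges at Every Depth and Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Feedback alignment (FA) trains a network with fixed backward weights. In continuous time it obeys a conservation law, which has been proposed as the mechanism that sustains learning without weight transport. We show that for stochastic training with a constant step size, the same law forces learning to fail. Consider a leaky ReLU network of any depth $L\ge2$ and any widths, trained on the multi-class cross-entropy with continuously distributed inputs and any positive amount of label noise. We prove that: (1) for almost every feedback and every initialization, the average loss over $T$ steps diverges almost surely, at least as fast as $T^{2^{L-2}}$; (2) with step size $\eta$, failure occurs within $O(\eta^{-4})$ steps at every depth, and after $\Theta(\eta^{-3})$ steps for two layers; and (3) in two-layer networks with dropout, where the divergence theorem also applies, sign feedback and backpropagation keep the expected average loss bounded forever. For this family of updates, no one-time choice of non-degenerate feedback can replace ongoing weight transport.

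## 1. Introduction

Backpropagation sends errors through the transposes of the forward weights, and it is unclear how a biological circuit could keep two sets of synapses equal. Lillicrap et al. (2016) found that fixed random feedback often works as a substitute. If this is to solve the weight-transport problem, it should work under the conditions in which animals learn: examples arrive in a stream, some are mislabeled, and plasticity stays on.

Robertson and Koyejo (2024) gave a structural reason for optimism. Along the FA flow of a leaky ReLU network, each hidden neuron conserves

$$A=\langle\text{outgoing weights},\text{feedback weights}\rangle-\tfrac12\|\text{incoming weights}\|^2 .$$

A neuron that starts with $A>0$ therefore stays aligned with its feedback. They proved the same law for sign-FA, whose feedback is the sign of the forward weights. Yet in their experiments sign-FA performs far better than FA, even when FA starts perfectly aligned. The conservation law does not distinguish the two rules.

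We show that finite steps do distinguish them. Our contributions are:

1. **A One-Way Law:** Under fixed feedback, each step lowers $A$ by half the squared update of the incoming weights. Only a change of feedback can raise it (Proposition 5.1).
2. **Divergence at Every Depth:** With label noise, the loss of FA grows polynomially in time, with an exponent that is exponential in the depth. For two layers our upper and lower bounds match (Theorem 5.3).
3. **The Role of Transport:** Any rule that eventually freezes its feedback at a non-degenerate value also diverges (Corollary 5.7). Sign-FA and backpropagation are stable in two-layer dropout networks of any width (Theorem 5.8).

The first item is a short calculation. The difficulty lies in passing from weights to loss. Large weights can represent a small function, the layers can cancel each other's updates, and the gates can switch at every step. We handle this with two tools. The first says that a polynomial in the weights can rarely be small along a noisy trajectory unless its derivatives along the updates are small too. The second evaluates a high derivative of the output at a complex input $\zeta$ with $\zeta^\top\zeta=0$, where all dependence on the upper layers disappears.

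Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 introduces the objects of the analysis, Section 5 gives the results, and Section 6 concludes. The remaining proofs are in Appendix A.

## 2. Related Work

**Weight-Transport Problem:** FA scales poorly to hard tasks (Bartunov et al., 2018), while sign-concordant feedback comes close to backpropagation (Liao et al., 2016; Moskovitz et al., 2018). Recent experiments report growing activations (Hao et al., 2026) and divergence without normalization (Boeshertz et al., 2026). They use other architectures and optimizers, so we do not claim to identify their cause.

**Feedback Alignment Theory:** Convergence is known for two-layer linear networks (Lillicrap et al., 2016; Baldi et al., 2018), for deep linear networks with decoupled modes (Girotti et al., 2021), for very wide two-layer networks (Song et al., 2021), and for two-layer leaky ReLU networks under orthogonality assumptions (Robertson and Koyejo, 2024). These results concern flows or full-batch training. Refinetti et al. (2021) study online learning through a high-dimensional limit. On the negative side, Garg and Vempala (2021) show that FA can be suboptimal in linear networks that are too narrow. Vastola (2026) studies instability caused by sparse error signals. To our knowledge, no earlier result proves divergence of FA across nonlinear architectures at arbitrarily small step sizes.

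**Deep Learning Theory:** Gradient flow conserves differences of squared layer norms (Du et al., 2018). Finite steps and noise break this law (Kunin et al., 2021), and Tsikouras et al. (2026) record the one-step identity for gradient descent that parallels our Proposition 5.1. There the defect is a difference of two squares, and it tends to restore balance (Ziyin et al., 2023, 2024). For FA one of the squares is missing. This resembles the growth of scale-invariant weights (Arora et al., 2019), except that the FA network is not invariant to the growth.

Our tools also have classical ancestors. Lemma A.1 is an inequality of Remez–Turán type (cf. Nazarov, 1993). Iterated derivatives of an output along vector fields come from nonlinear observability (Hermann and Krener, 1977). Complex null vectors are a standard device for harmonic polynomials. We prove the versions we need.

## 3. Preliminaries

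**Notation:** Norms and inner products are Euclidean or Frobenius. We write $\Delta Z=Z^{(t+1)}-Z^{(t)}$, and $\mathbb E_t$ for expectation given the history before step $t$. The vector $e_y$ is the $y$-th coordinate vector of $\mathbb R^K$, and $\sigma$ is the softmax. We set $\operatorname{sign}(0)=-1$. Constants $c,C>0$ may change between lines. They may depend on the architecture, batch size, dropout rate, data distribution, feedback and initialization, but never on $\eta$ or $T$.

**Neural Networks:** The parameters are $\theta=(W_1,\dots,W_L)$ with $W_l\in\mathbb R^{m_l\times m_{l-1}}$, $L\ge2$, $m_0=d\ge2$ and $m_L=K\ge2$. The activation is $\phi(s)=\max(\alpha s,s)$ with $0<\alpha<1$ and $\phi'(0)=\alpha$. Starting from $a_0=x$,

$$h_l=W_la_{l-1},\qquad a_l=D_lh_l,\qquad f=h_L,$$

where $D_l=\operatorname{diag}\phi'(h_l)$. We allow dropout: each diagonal entry of $D_l$ is independently replaced by zero with probability $p_{\rm drop}\in[0,1)$. The case $p_{\rm drop}=0$ is the ordinary network. We call $D=(D_1,\dots,D_{L-1})$ the *gate pattern*. The finite set of patterns with no zero gates is $\mathcal D$.

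The loss is $\ell(f,y)=-\log\sigma(f)_y$. Its expectation over a fresh example and dropout mask is $\mathcal L(\theta)$.

**Stochastic Feedback Alignment:** Given feedback matrices $B_l$ of the same shapes as $W_l$, put

$$\delta_L=r=e_y-\sigma(f),\qquad \delta_l=D_lB_{l+1}^\top\delta_{l+1}.$$

Each step draws a batch of $\nu\ge1$ independent examples and masks, and sets

$$\Delta W_l=\frac{\eta}{\nu}\sum_{\rm batch}\delta_la_{l-1}^\top,\qquad 0<\eta\le1. \tag{1}$$

FA keeps $B$ fixed. This includes adaFA, where $B_l=W_l^{(0)}$. Sign-FA uses $B_l^{(t)}=\operatorname{sign}W_l^{(t)}$, and backpropagation uses $B_l^{(t)}=W_l^{(t)}$. We study the average loss

$$\bar{\mathcal L}_T=\frac1T\sum_{t<T}\mathcal L(\theta^{(t)}).$$

## 4. Proposed Framework

We first state our two assumptions.

**Definition 4.1.** A task is *noisy* if:

1. The input has a Lebesgue density and finite moments of all orders.
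2. For some $p>0$, both $\Pr(y=1\mid x)\ge p$ and $\Pr(y=2\mid x)\ge p$ almost surely.
3. Either $m_1<d$, or the law of $x/\|x\|$ has full support on the sphere.

Any finite dataset becomes a noisy task once we add fresh Gaussian input jitter and random relabeling, however slight.

**Definition 4.2.** Let $v=e_1-e_2$. For $D\in\mathcal D$, set $\beta_L^D=v$ and $\beta_l^D=D_lB_{l+1}^\top\beta_{l+1}^D$. The feedback is *non-degenerate* if $\beta_1^D\ne0$ for every $D\in\mathcal D$.

This says that confusing the first two classes always produces a signal in the first layer. It implies that every $\beta_l^D$ is nonzero. It excludes finitely many proper algebraic sets, so it holds for almost every $B$ at any widths.

Next we separate the gates from the weights. For $D\in\mathcal D$ and $u\in\mathbb R^d$, define

$$a_l^D(u)=D_lW_l\cdots D_1W_1u,\qquad F_{D,u}(\theta)=v^\top W_La_{L-1}^D(u).$$

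If an input $x$ has pattern $D$, then $F_{D,x}=f_1-f_2$. Let $X_{D,u}$ be the polynomial vector field on parameter space given by

$$X_{D,u}W_l=\beta_l^D\,a_{l-1}^D(u)^\top .$$

For a polynomial $P(\theta)$, we write $X_{D,u}P$ for its derivative along this field. Changing the label of an input $x$ with pattern $D$ from 2 to 1 changes the update by exactly $(\eta/\nu)X_{D,x}$. Both $F_{D,u}$ and $X_{D,u}$ are linear in $u$, and are defined whether or not $u$ produces the pattern $D$.

**Definition 4.3.** A pattern $D\in\mathcal D$ is *$\gamma$-heavy* at $\theta$ if a fresh input and mask produce it with probability at least $\gamma$. A *word of length $k$* is a polynomial

$$X_{D^k,u_k}\cdots X_{D^1,u_1}F_{D^0,u_0},$$

where each $D^i\in\mathcal D$ and each $u_i$ is a coordinate vector. The word is $\gamma$-heavy at $\theta$ if all its patterns are.

The proof has three parts. Dissipation makes $W_1$ large. A large $W_1$ makes some long heavy word large. Noise then forces a heavy word of length zero to be large, and such a word is a lower bound on the loss up to a constant.

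## 5. Theoretical Results

### 5.1 Dissipation During Training

For neuron $j$ of hidden layer $l$, write $w=W_l[j,:]$, $o=W_{l+1}[:,j]$ and $b=B_{l+1}[:,j]$. Let $A=\langle o,b\rangle-\frac12\|w\|^2$.

**Proposition 5.1 (One-Way Law).** *For any sequence of examples and feedback matrices, update (1) satisfies*

$$\Delta A=-\underbrace{\tfrac12\|\Delta w\|^2}_{\text{dissipation}}+\underbrace{\langle o^{(t+1)},\Delta b\rangle}_{\text{transport}} . \tag{2}$$

*The transport term vanishes for FA. For sign-FA it equals $2\sum_k|o_k^{(t+1)}|$, summed over the coordinates that change sign.*

*Proof.* For each example, $\delta_l[j]\,h_l[j]=\langle b,\delta_{l+1}\rangle\,a_l[j]$. Summing over the batch gives $\langle w,\Delta w\rangle=\langle b,\Delta o\rangle$, which is the identity behind the conservation law of Robertson and Koyejo. Expanding $\Delta A$ gives (2). For sign-FA, $\Delta b_k=2\operatorname{sign}(o_k^{(t+1)})$ at a sign change and is zero otherwise. ∎

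The sign-FA case is a discrete Tanaka formula. For FA, the proposition says that initial alignment is a finite budget, which noisy updates spend at a rate of order $\eta^2$ per step. The next lemma describes the effect on the weights. Let $\rho_t$ be the mean of $\|x\|$ over batch $t$, and put

$$\tau=1+\eta^2T+(\eta T)^{2^{1-L}},\qquad \mu=1+\frac1T\sum_{t<T}\rho_t^2 .$$

From here through Section 5.2, the task is noisy and the feedback is fixed and non-degenerate.

**Lemma 5.2 (Growth).**

1. *For all $t\le T$ and all $l$, we have $\|W_l^{(t)}\|^2\le C(\mu\tau)^{2^{l-1}}$.*
2. *If $T\ge C\eta^{-3}$, then with probability at least $1-C/T^2$, at least $cT$ of the steps $t<T$ satisfy $\|W_1^{(t)}\|^2\ge c\eta^2T$.*

### 5.2 Connecting Dissipation to Divergence

**Theorem 5.3 (Divergence of FA).** *Train a network of any depth and widths by FA on a noisy task, with non-degenerate feedback and any initialization. There are $c,C>0$ such that the following hold for every $\eta\in(0,1]$.*

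1. *If $T\ge C\eta^{-3}$, then with probability at least $1-C/T^2$, at least $cT$ of the steps $t<T$ satisfy*
$$\mathcal L(\theta^{(t)})\ \ge\ \frac c\eta\,\big(\eta^4T\big)^{2^{L-2}} .$$
*In particular, $\liminf_T\bar{\mathcal L}_T/T^{2^{L-2}}>0$ almost surely.*
2. *For every $T\ge1$,*
$$\mathbb E\bar{\mathcal L}_T\le\log K+\frac{C}{\eta T}+C\eta\,\tau^{2^{L-1}-1}.$$

For small $\eta$, the average loss is thus at least of order $1/\eta$ by time $\eta^{-4}$, at any depth. For $L=2$ the bounds match. We have $\mathbb E\bar{\mathcal L}_T\le\log K+o(1)$ when $\eta^{-1}\ll T\ll\eta^{-3}$, and $\mathbb E\bar{\mathcal L}_T=\Theta(\eta^3T)$ when $T\ge C\eta^{-3}$.

The proof uses three more lemmas. The *spread* of a symmetric matrix is its largest eigenvalue minus its smallest. Put $N=2^{L-2}$ and $n=2N-1$.

**Lemma 5.4 (Heavy Patterns).** *There are $\gamma,c_0>0$ such that every $\theta$ has $\gamma$-heavy patterns $D,D'$ for which $W_1^\top D_1D_1'W_1$ has spread at least $c_0\|W_1\|^2$.*

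**Lemma 5.5 (No Cancellation).** *For each $c_0>0$ there is $c>0$ with the following property. Let $D,D'\in\mathcal D$, and suppose that $W_1^\top D_1D_1'W_1$ has spread at least $c_0\|W_1\|^2$. Then, whatever $W_2,\dots,W_L$ are, some word of length $n$ with patterns in $\{D,D'\}$ has absolute value at least $c\|W_1\|^{2N}$ at $\theta$.*

**Lemma 5.6 (Small Values Have Small Derivatives).** *For each degree $k$ and all $\gamma,\epsilon>0$ there is $C_*$ with the following property. Fix a polynomial $P$ of degree at most $k$, a level $\Lambda>0$ and $T\ge C_*$. Call step $t$ exceptional if*

$$|P(\theta^{(t)})|\le\Lambda\quad\text{and}\quad\eta\,|X_{D,u}P(\theta^{(t)})|>C_*\Lambda$$

*for some unit vector $u$ and some $D$ that is $\gamma$-heavy at $\theta^{(t)}$. With probability at least $1-e^{-T/C_*}$, at most $\epsilon T$ of the steps $t<T$ are exceptional.*

We also use a consequence of having a density. Thin slabs inside a fixed ball have small volume, so for each $\gamma>0$ there is $c>0$ such that

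$$\Pr\big(|\langle\xi,x\rangle|<c\max(1,\|x\|)\big)\le\gamma/2\quad\text{for all unit vectors }\xi. \tag{3}$$

*Proof of Theorem 5.3.* **Part 1:** Take $\gamma$ from Lemma 5.4. Suppose $D$ is heavy. By (3), with probability at least $\gamma/2$ a fresh example has pattern $D$ and satisfies $|f_1-f_2|\ge c\max_{\|u\|=1}|F_{D,u}|$. One of the labels 1 and 2 then incurs a loss of at least $|f_1-f_2|$. Hence

$$\mathcal L(\theta)\ge c\,|P(\theta)|\quad\text{for every heavy word }P\text{ of length }0. \tag{4}$$

By Lemmas 5.2, 5.4 and 5.5, with probability at least $1-C/T^2$ there are at least $c_1T$ steps at which some heavy word of length $n$ exceeds $\Lambda_n:=c_2(\eta^2T)^N$ in absolute value.

There are finitely many words of length less than $n$, say $M$, and their degrees are bounded. Take $C_*$ from Lemma 5.6 with $\epsilon=c_1/(2M)$, and define $\Lambda_k=(\eta/C_*)^{n-k}\Lambda_n$. Apply that lemma to each word of length $k<n$ at level $\Lambda_k$. With probability at least $1-Me^{-T/C_*}$, at most $c_1T/2$ steps are exceptional for some word.

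At any other step, if all heavy words of length $k$ are bounded by $\Lambda_k$, then all heavy words of length $k+1$ are bounded by $\Lambda_{k+1}$. So at $c_1T/2$ or more steps, some heavy word of length zero exceeds $\Lambda_0$. By (4), the loss at these steps is at least

$$c\,\eta^{2N-1}(\eta^2T)^N=\frac c\eta(\eta^4T)^N .$$

The almost sure statement follows from the Borel–Cantelli lemma.

**Part 2:** Convexity of $\ell$ gives $\langle r,f\rangle\le\log K-\ell(f,y)$. Let $\ell_s$ be the mean loss on batch $s$, and let $Q_l(t)=\sum_{s<t}\|\Delta W_l^{(s)}\|^2$. Expanding the squared norm of the last layer gives

$$\|W_L^{(t)}\|^2+2\eta\sum_{s<t}\ell_s\le\|W_L^{(0)}\|^2+2\eta t\log K+Q_L(t). \tag{5}$$

Since the feedback is fixed and $\|r\|\le\sqrt2$,

$$\|\Delta W_l^{(t)}\|\le C\eta\rho_t\prod_{k<l}\|W_k^{(t)}\|. \tag{6}$$

Lemma 5.2 now gives $Q_L(T)\le C\eta^2T\mu^{2^{L-1}}\tau^{2^{L-1}-1}$. The moments of $\mu$ are bounded uniformly in $T$ by Jensen's inequality. Take expectations in (5) at $t=T$ and divide by $2\eta T$. ∎

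### 5.3 Feedback That Keeps Moving

The theorem allows any initialization, so it also covers feedback that is learned for a while and then fixed.

**Corollary 5.7.** *Run update (1) on a noisy task, with feedback chosen by any rule that depends on the past. Almost surely, if the feedback is eventually constant and non-degenerate, then $\bar{\mathcal L}_T\to\infty$.*

*Proof.* Fix $t_0$ and condition on the history before that step. Run a second network from $\theta^{(t_0)}$ on the same examples and masks, with feedback frozen at $B^{(t_0)}$. If this feedback is non-degenerate, its average loss diverges almost surely. The two networks agree on the event that the feedback never changes after $t_0$. Take the union over $t_0$. ∎

Noise and a constant step size do not by themselves cause divergence. The transport term in (2) can prevent it, even when only signs are transported.

**Theorem 5.8 (Stability with Transport).** *Let $L=2$, $\nu=1$ and $0<p_{\rm drop}<1$, with any width and any $K$. Suppose that the input lies in the unit ball and has a density bounded below there, that every label has conditional probability at least $p>0$, and that each column of $W_2^{(0)}$ sums to zero. Put $\mathcal L_\infty(\eta)=\limsup_T\mathbb E\bar{\mathcal L}_T$.*

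1. *For sign-FA, $\mathcal L_\infty(\eta)<\infty$ for every $\eta\in(0,1]$, and $\mathcal L_\infty(\eta)\le\log K+o(1)$ as $\eta\to0$.*
2. *For backpropagation and small $\eta$, $\mathcal L_\infty(\eta)\le\log K+C\eta$.*

On the same tasks, FA has $\mathbb E\bar{\mathcal L}_T=\Theta(\eta^3T)$ for large $T$. So two rules with the same conservation law have opposite long-run behavior. By Corollary 5.7 and Fatou's lemma, the signs in sign-FA almost surely never settle on a non-degenerate pattern here. The constancy of signs that Robertson and Koyejo relate to Dale's principle thus does not carry over from the flow to this stochastic setting.

**Comparisons and Limitations:** Theorem 5.3 is consistent with the convergence results of Section 2, which have no persistent sampling noise. Unlike the gap found by Garg and Vempala, the divergence cannot be removed by widening the network.

The theorem concerns the cross-entropy, and gives no lower bound on classification error. It covers the plain update (1) without biases. Weight decay, normalization and decaying step sizes change (2) or its cumulative effect, and may prevent divergence. Our claim that transport is necessary is limited to rules of the form (1). The constants are not explicit, and for $L\ge3$ the growth exponent is only located between $2^{L-2}$ and $2^{L-1}-1$. Theorem 5.8 asserts stability rather than optimality, and its proof needs two layers and dropout.

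## 6. Conclusion and Future Work

With finite steps, the quantity conserved by the FA flow can only decrease. Under label noise this makes the loss diverge at every depth and width, however well the network was aligned at the start. Sign changes supply the missing restoring term. It remains to find the exact exponent for deep networks, to decide whether sign-FA is stable at every depth, and to determine how little weight decay or synaptic scaling suffices to stabilize fixed feedback.

## A. Omitted Proofs

### A.1 Proof of Lemma 5.2

Summing (2) over neurons and steps gives, for $l<L$,

$$\|W_l^{(t)}\|^2=Q_l(t)+2\langle W_{l+1}^{(t)},B_{l+1}\rangle+\kappa_l, \tag{7}$$

where $\kappa_l$ is fixed by the initialization and the feedback. We also use (5) and (6), which follow directly from the update. Define

$$\omega_l(t)=\frac{\|W_l^{(t)}\|}{\tau^{2^{l-2}}},\qquad \bar\omega_l=\max_{t\le T}\omega_l(t),\qquad q_l=\frac{Q_l(T)}{\tau^{2^{l-1}}},$$

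and $\bar\omega_{L+1}=0$. Since $\tau\ge\eta^2T$, equations (5)–(7) give, for all $l\le L$,

$$q_l\le\frac CT\sum_{t<T}\rho_t^2\prod_{k<l}\omega_k(t)^2,\qquad \bar\omega_l^2\le q_l+C\bar\omega_{l+1}+\epsilon_0, \tag{8}$$

where $\epsilon_0=C(1/\tau+\eta T/\tau^{2^{L-1}})\le C$.

**Part 1:** Let $\lambda=\max_l\bar\omega_l^{\,2^{1-l}}$. We must show $\lambda^2\le C\mu$, so assume $\lambda\ge1$. The numbers $s_l=\bar\omega_l/\lambda^{2^{l-1}}$ have maximum 1. By (8), $q_l\le C\mu\lambda^{2^l-2}$, and hence

$$s_l^2\le C\mu/\lambda^2+Cs_{l+1},\qquad s_{L+1}=0 .$$

If $\mu/\lambda^2$ were below a small constant, downward induction would give $s_l<1$ for all $l$. Therefore $\lambda^2\le C\mu$.

**Part 2:** Let $T\ge C_0\eta^{-3}$ with $C_0\ge1$. Then $\tau\le3\eta^2T$ and $\epsilon_0\le C/C_0$.

At each step, with probability at least $c$, the first example has no dropped unit and has $\|x\|\ge c$. Its labels 1 and 2 then give values of $\Delta W_1$ that differ by $(\eta/\nu)\beta_1^Dx^\top$. One of these values has norm at least $c\eta$, and its label has probability at least $p$. By the Azuma–Hoeffding inequality,

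$$Q_1(\lfloor T/2\rfloor)\ge c_1\tau$$

with probability at least $1-e^{-cT}$. The fourth-moment bound for independent sums gives $T^{-1}\sum_t\rho_t^4\le C$ with probability at least $1-C/T^2$. Work on both events. By Part 1, all $\bar\omega_l\le C$.

Suppose $\omega_1(t)\le\epsilon$ for all but $\epsilon T$ steps. For $l\ge2$, (8) and Cauchy–Schwarz give

$$q_l\le\frac CT\sum_{t<T}\rho_t^2\,\omega_1(t)^2\le C(\epsilon^2+\sqrt\epsilon).$$

Downward induction in (8) makes $\bar\omega_2$ as small as we wish, once $\epsilon$ and $1/C_0$ are small constants. Then (7) gives

$$\omega_1(t)^2\ge c_1-C\bar\omega_2-\epsilon_0\ge c_1/2\qquad\text{for all }T/2\le t\le T .$$

For small $\epsilon$ this contradicts the supposition. So $\|W_1^{(t)}\|^2>\epsilon^2\tau$ at more than $\epsilon T$ steps. ∎

### A.2 Proof of Lemma 5.4

Some pattern in $\mathcal D$ is always heavy for small $\gamma$, so the case $W_1=0$ is trivial. Positive scaling of $W_1$ preserves all patterns, so assume $\|W_1\|=1$.

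**Case $m_1<d$:** Take any heavy $D=D'$. The matrix $W_1^\top D_1^2W_1$ is singular and positive semidefinite, with trace at least $\alpha^2$. Its spread is at least $\alpha^2/d$.

**Case of full support:** Some row $w$ of $W_1$ has $\|w\|^2\ge1/m_1$. Choose orthonormal $u,u'$ with $\langle w,u\rangle=\langle w,u'\rangle=\|w\|/\sqrt2$. Since $\phi(s)+\phi(-s)=(1-\alpha)|s|$,

$$\sum_{s,s'\in\{\pm1\}}\langle\phi(sW_1u),\phi(s'W_1u')\rangle=(1-\alpha)^2\sum_j|(W_1u)_j|\,|(W_1u')_j|\ge\frac{(1-\alpha)^2}{2m_1}.$$

After changing the signs of $u$ and $u'$ if needed, $\langle\phi(W_1u),\phi(W_1u')\rangle\ge c_1:=(1-\alpha)^2/(8m_1)$.

By full support and compactness, every spherical cap of Euclidean radius $c_1/8$ has probability at least a fixed positive constant. So for a fixed small $\gamma$, each such cap contains a direction whose pattern without dropout is $\gamma$-heavy. Choose such directions $\tilde u,\tilde u'$ in the caps around $u,u'$, with patterns $D,D'$. For $G=W_1^\top D_1D_1'W_1$,

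$$\tilde u^\top G\tilde u'=\langle\phi(W_1\tilde u),\phi(W_1\tilde u')\rangle\ge\tfrac34c_1,\qquad|\langle\tilde u,\tilde u'\rangle|\le\tfrac14c_1 .$$

The eigenvalues of $G$ lie in $[0,1]$, so $\tilde u^\top G\tilde u'\le\operatorname{spread}(G)+|\langle\tilde u,\tilde u'\rangle|$. The spread is therefore at least $c_1/2$. ∎

### A.3 Proof of Lemma 5.5

Assume $W_1\ne0$. Let $u,u'$ be orthonormal eigenvectors for the largest and smallest eigenvalues of $G=W_1^\top D_1D_1'W_1$. Put

$$\zeta=u+\mathrm iu',\qquad z=D_1W_1\zeta,\qquad z'=D_1'W_1\zeta .$$

All transposes are taken without conjugation. Then $\zeta^\top\zeta=0$ and $z^\top z'=\operatorname{spread}(G)$. Extend by linearity to define $X=X_{D,\zeta}$, $Y=X_{D',\zeta}$ and $F=F_{D,\zeta}$, and consider

$$P_1=X^nF,\qquad P_2=Y^NX^{N-1}F .$$

Expanding $\zeta$ in coordinates writes each as a combination of words of length $n$ with bounded coefficients. It suffices to show $|P_1|+|P_2|\ge c\|W_1\|^{2N}$.

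**Removing the upper layers:** Because $\zeta^\top\zeta=0$, both $X$ and $Y$ annihilate $W_1\zeta$. So we may treat $z,z'$ as constants, and $X,Y$ as fields on the complex variables $W_2,\dots,W_L$.

Give $W_l$ weight $2^{l-2}$ and give $z,z'$ weight 0. The activity in layer $l$ has weight $2^{l-1}-1$. Thus $F$ has weight $n$, and each field lowers weight by one. It follows that $P_1$ and $P_2$ have weight 0, so they depend only on $(z,z')$.

Now give $W_l$ weight $2^{l-1}$ and give $z,z'$ weight 1. Then $F$ has weight $2^L-1$, and each field again lowers weight by one. So $P_1$ and $P_2$ are homogeneous in $(z,z')$ of degree $2^L-1-n=2N$.

The set $\{\|z\|,\|z'\|\le\sqrt2,\ |z^\top z'|\ge c_0\}$ is compact, and there are finitely many pairs $D,D'$. It is therefore enough to show that $P_1$ and $P_2$ have no common zero with $z^\top z'\ne0$.

**The leading coefficient:** Write $a_l=a_l^D(\zeta)$. The flow of $X$ is polynomial in time $s$, because the velocity of each layer depends only on earlier layers. Suppose $a_k$ is constant along a trajectory. If $a_l(s)=\hat a_ls^{e}+(\text{lower powers})$, integration gives

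$$W_{l+1}(s)\,a_l(s)=\frac{\hat a_l^\top\hat a_l}{e+1}\,\beta_{l+1}^D\,s^{2e+1}+(\text{lower powers}).$$

The vectors $D_l\beta_l^D$ and $v$ are real and nonzero. Induction from $l=k$ and $e=0$ shows that along this trajectory

$$X^{2^{L-k}-1}F=c_k\,(a_k^\top a_k)^{2^{L-k-1}}, \tag{9}$$

where $c_k>0$ depends only on $k$, $D$ and $B$.

With $k=1$ we get $P_1=c_1(z^\top z)^N$, which is nonzero unless $z^\top z=0$. So suppose $z^\top z=0$.

If $L=2$, then $P_2=YF=\|v\|^2z^\top z'\ne0$.

If $L\ge3$, then $Xa_2=D_2\beta_2^D\,z^\top z=0$ for all $W_2,\dots,W_L$. So (9) applies with $k=2$ and gives $X^{N-1}F=c_2(a_2^\top a_2)^{N/2}$. Along the flow of $Y$ we have $a_2(s)=a_2(0)+s\,(z^\top z')D_2\beta_2^{D'}$. Differentiating $N$ times yields

$$P_2=c_2\,N!\,\|D_2\beta_2^{D'}\|^N(z^\top z')^N\ne0 . \qquad∎$$

### A.4 Proof of Lemma 5.6

As the norm of an input varies, its update traces a curve determined by the softmax. We first show that a polynomial is rarely small on this curve. The bound must hold uniformly in the logits, which are unbounded.

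**Lemma A.1.** *For each $k\ge1$ and $R,\epsilon>0$ there is $c>0$ with the following property. For every $f\in\mathbb R^K$ there is a probability vector $\pi$ such that, for every label $y$ and every polynomial $q$ on $\mathbb R^K$ of degree at most $k$,*

$$\big|q\big(\rho(e_y-\sigma(\rho f))\big)\big|\ge c\,H,\qquad H:=|q(0)|+|\langle\nabla q(0),e_y-\pi\rangle|,$$

*for all $\rho\in[0,R]$ outside a set of length at most $\epsilon$.*

*Proof.* Constants here depend only on $K,k,R,\epsilon$.

**Separating scales:** Let $g_j=\max_if_i-f_j$. Define $M_0=0$ and $M_{i+1}=kM_i+1$. At most $K-1$ of the gaps $g_j$ are positive, so some interval $(M_i,M_{i+1}]$ with $i<K$ contains none of them. For the first such $i$, put $M=M_i$ and $S=\{j:g_j\le M\}$. Let $\pi$ be uniform on $S$.

With $Z(\rho)=\sum_je^{-\rho g_j}\in[1,K]$, define

$$E(\rho)=Z(\rho)^k\,q\big(\rho(e_y-\sigma(\rho f))\big).$$

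This is a combination of boundedly many functions $\rho^ie^{-\lambda\rho}$, where $i\le k$ and $\lambda$ is a sum of $k$ gaps. Call a term *slow* if all its gaps are indexed by $S$, and *fast* otherwise. Slow terms have $\lambda\le kM$, and fast terms have $\lambda>kM+1$.

The sum $E_S$ of the slow terms is given by the same formula as $E$, with $Z$ and the softmax restricted to $S$. Thus

$$E_S(0)=|S|^kq(0),\qquad E_S'(0)=|S|^k\langle\nabla q(0),e_y-\pi\rangle-k|S|^{k-1}q(0)\sum_{j\in S}g_j .$$

In particular, $H\le C(|E_S(0)|+|E_S'(0)|)$.

**Finding an interval:** Suppose the left side of the claimed inequality is less than $\delta$ on a set of length greater than $\epsilon$. We show that $H\le C\delta$, which proves the lemma.

By Rolle's theorem, a nonzero real function $\sum_iq_i(\rho)e^{-\lambda_i\rho}$ with polynomial coefficients has fewer than $\sum_i(1+\deg q_i)$ real zeros. Apply this to $E\pm K^k\delta$. The set $\{|E|<K^k\delta\}\cap[0,R]$ then has boundedly many components, so it contains an interval $I$ of a fixed length $\epsilon'>0$.

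**Isolating the slow terms:** Let $\mathsf T$ be translation by $h$. Let $U(s)$ be the product of $(s-e^{-\lambda h})^{k+1}$ over the slow exponents, and let $V(s)$ be the same product over the fast exponents. Their total degree is at most a constant $J$, and we take $h=\epsilon'/(2J)$. Then $U(\mathsf T)E_S=0$ and $V(\mathsf T)(E-E_S)=0$.

All the roots lie in $[0,1]$, and the roots of $U$ are at distance at least $e^{-kMh}(1-e^{-h})$ from those of $V$. So the resultant is bounded away from zero. Cramer's rule gives polynomials $U_1,V_1$ with bounded coefficients such that $U_1U+V_1V=1$ and $\deg(V_1V)<J$. Hence $E_S=(V_1V)(\mathsf T)E$, and $|E_S|\le C\delta$ on the left half of $I$.

Finally, $E_S$ solves a monic linear differential equation with bounded constant coefficients, of bounded order at least two. The initial data of such a solution at 0 are bounded by a constant times its supremum on any subinterval of $[0,R]$ of length $\epsilon'/2$. Otherwise, normalizing the initial data and passing to a limit would give a nonzero solution that vanishes on an interval. Therefore $H\le C\delta$. ∎

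We now prove Lemma 5.6. Fix $\theta^{(t)}$ and write an input as $x=\rho u$ with $\|u\|=1$. Given $u$ and the mask, the pattern does not depend on $\rho$, and the logits are $\rho f$ for a fixed vector $f$. The example's contribution to the update is

$$\Delta_x=\mathcal A\big(\rho(e_y-\sigma(\rho f))\big),$$

where $\mathcal A$ is a linear map that does not depend on $\rho$ or $y$. If the pattern is $D\in\mathcal D$, then $\mathcal Av=(\eta/\nu)X_{D,u}(\theta^{(t)})$.

For any fixed point $\theta'$, apply Lemma A.1 on each ray to $q(\xi)=P(\theta'+\mathcal A\xi)$. Take $R$ so large that $\|x\|>R$ is unlikely. Inside the ball of radius $R$, the excluded inputs have small volume, and hence small probability. So for every $\epsilon_1>0$ there is $c(\epsilon_1)\in(0,1)$ such that, with probability at least $1-\epsilon_1$ over the input and mask,

$$|P(\theta'+\Delta_x)|\ge c(\epsilon_1)\Big(|P(\theta')|+|\langle\nabla P(\theta'),\mathcal A(e_y-\pi)\rangle|\Big)\quad\text{for all }y. \tag{10}$$

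The constant does not depend on $\theta^{(t)}$, $\theta'$, $\eta$ or the coefficients of $P$.

**Large decreases are rare:** Add the contributions of the batch one at a time, and apply (10) to each. At every step, with conditional probability at least $1-\nu\epsilon_1$,

$$|P(\theta^{(t+1)})|\ge c(\epsilon_1)^\nu|P(\theta^{(t)})|. \tag{11}$$

**Exceptional steps produce large increases:** At an exceptional step, the linear form $u\mapsto\eta X_{D,u}P(\theta^{(t)})$ has norm greater than $C_*\Lambda$ for some heavy $D$. By (3), with probability at least $\gamma/2$ the first example has pattern $D$ and satisfies

$$|\langle\nabla P(\theta^{(t)}),\mathcal Av\rangle|\ge cC_*\Lambda/\nu .$$

Since $v=(e_1-\pi)-(e_2-\pi)$, one of the labels 1 and 2 makes the gradient term in (10) at least half this large. Use (10) with error probability $\min(\gamma/4,1/(2\nu))$, first for this example and then for the others. With conditional probability at least $p_*=p\gamma/8$,

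$$|P(\theta^{(t+1)})|\ge c_*C_*\Lambda, \tag{12}$$

where $c_*>0$ does not depend on $C_*$.

**Counting:** Let $h_*=\log(c_*C_*)$, which is positive for large $C_*$, and define

$$\psi_t=\min\Big\{1,\ \frac1{h_*}\log_+\frac{|P(\theta^{(t)})|}{\Lambda}\Big\}\in[0,1].$$

At an exceptional step $\psi_t=0$, so (12) gives $\mathbb E_t\Delta\psi\ge p_*$. At every step, (11) gives

$$\mathbb E_t\Delta\psi\ge-\nu\epsilon_1-\frac{\nu}{h_*}\log\frac1{c(\epsilon_1)}\ge-\frac{\epsilon p_*}4,$$

if we first choose $\epsilon_1$ small and then $C_*$ large.

The increments of $\psi$ sum to at most 1. By Azuma–Hoeffding, their conditional means sum to at most $1+\epsilon p_*T/4$, except with probability $e^{-c\epsilon^2p_*^2T}$. On that event the number of exceptional steps is at most $1/p_*+\epsilon T/2$. Taking $C_*$ large enough completes the proof. ∎

### A.5 Proof of Theorem 5.8

Fix a hidden neuron with incoming weights $w$ and outgoing weights $o\in\mathbb R^K$. The coordinates of $r$ sum to zero, so those of $o$ do at all times.

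With probability at least $c$, this neuron is the only one retained, $\langle w,x\rangle\ge\|w\|/2$, and the label minimizes $o_y$. The loss is then at least $\|w\|\|o\|_\infty/2$. Hence

$$\mathcal L(\theta)\ge c\|w\|\|o\|_1. \tag{13}$$

Put $S_T=\frac\eta T\sum_{t<T}\mathbb E\|W_1^{(t)}\|^2$. Inequality (5) holds for any feedback and gives

$$\mathbb E\bar{\mathcal L}_T\le\log K+S_T+\frac C{\eta T}. \tag{14}$$

It remains to bound $S_T$ for each rule.

**Part 1:** For sign-FA, $\|\Delta w\|\le2\eta$ and $\|\Delta o\|_1\le2\eta\|w\|$. Let $J=\frac12\|w\|^2-\|o\|_1=-A$ and $\Psi=\max(J,1)^{3/2}$. By (2), $\Delta J\le2\eta^2$, so

$$(\Delta\Psi)_+\le C\eta^2(1+\|w\|). \tag{15}$$

Fix an integer $M\ge1$, and let $n_M=64M+1$ and $R_M=16(M+4n_M)$. Call a step *critical* if $\|w\|\ge R_M$ and $\|o\|_1\le M\eta\|w\|$. At any other step, (13) gives

$$\eta\|w\|^2\le\eta R_M^2+\frac CM\mathcal L(\theta). \tag{16}$$

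Consider a critical step, and let $s$ be the value of $\|w\|$ there. Throughout the next $n_M$ steps we have $\|w\|\in[s/2,2s]$ and $\|o\|_1\le(M+4n_M)\eta s$. In particular, $J\ge s^2/16\ge1$.

Choose $k$ with $o_k\le0$. Consider steps on which only this neuron is retained, the label is $k$, and $h=\langle w,x\rangle>0$. While $o_k\le0$, some other coordinate of $o$ is nonnegative, so $\sigma(f)_k\le1/2$. Such a step therefore raises $o_k$ by an amount in $[\eta h/2,\eta h]$. We prescribe the following sequence of these steps.

- While $o_k<-\eta s/16$, take $h\in[s/32,s/16]$. This keeps $o_k$ negative and lasts at most $64M$ steps.
- Then take one step with $h\ge s/4$. This changes the sign of $o_k$ and leaves $o_k\ge\eta s/16$.

Each prescribed step has conditional probability at least $c$, so the sequence has probability at least $c^{n_M}$. On its last step, (2) gives $\Delta J\le2\eta^2-\eta s/8\le-\eta s/16$. Hence $\Psi$ falls by at least $c\eta s^2$.

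Each step belongs to at most $n_M$ such windows. Since $\Psi\ge0$, its total decrease is at most $\Psi^{(0)}$ plus its total increase. By (15),

$$\sum_{t<T}\mathbb E\big[\eta\|w^{(t)}\|^2\,\mathbf 1_{t\text{ critical}}\big]\le C_M\Big(1+\eta^2\sum_{t<T}\mathbb E\big[1+\|w^{(t)}\|\big]\Big).$$

The at most $n_M$ steps beyond time $T-1$ are absorbed into $C_M$, because $\|w\|\le\|w^{(T-1)}\|+2n_M$ there.

Now add (16), use $C_M\eta^2\|w\|\le\frac12\eta\|w\|^2+\frac12C_M^2\eta^3$, and sum over neurons. This gives

$$S_T\le\frac CM\,\mathbb E\bar{\mathcal L}_T+C_M'\Big(\eta+\frac1T\Big),$$

with $C$ independent of $M$. For every $M>C$, (14) then yields

$$\mathcal L_\infty(\eta)\le\frac{\log K+C_M'\eta}{1-C/M}<\infty .$$

Let $\eta\to0$ and then $M\to\infty$.

**Part 2:** For backpropagation we use the noise-balance mechanism of Ziyin et al. (2023). The imbalance $I=\|w\|^2-\|o\|^2$ satisfies $\Delta I=\|\Delta w\|^2-\|\Delta o\|^2$. We always have $\|\Delta w\|^2\le2\eta^2\|o\|^2$ and $\|\Delta o\|^2\le2\eta^2\|w\|^2$.

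The labels that maximize and minimize $o_y$ give values of $\langle o,r\rangle$ differing by at least $\|o\|_\infty$. Also, some label has $\|r\|\ge1/2$. So for some $c_1>0$,

$$\mathbb E_t\|\Delta w\|^2\ge c_1\eta^2\|o\|^2,\qquad\mathbb E_t\|\Delta o\|^2\ge c_1\eta^2\|w\|^2 .$$

Let $\eta\le1/2$, $R=\max(2,4/c_1)$ and $V=\|w\|^2+\|o\|^2$. If one of $\|w\|^2$ and $\|o\|^2$ is at least $R$ times the other, then $I$ cannot cross zero in one step, and $\mathbb E_t\Delta|I|\le-c_1\eta^2V/4$. Otherwise $V\le C\|w\|\|o\|$ and $\Delta|I|\le2\eta^2V$. In both cases, (13) gives

$$\mathbb E_t\Delta|I|\le\eta^2\big(C\mathcal L(\theta^{(t)})-c_1V/4\big).$$

Summing over steps and neurons gives $S_T\le C\eta\,\mathbb E\bar{\mathcal L}_T+C/(\eta T)$. By (14), $\mathcal L_\infty(\eta)\le\log K/(1-C\eta)$ for small $\eta$. ∎
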